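# Multi-Point Active Depth Estimation: Order-Optimal Paths for a Forward-Looking Camera

Claude

*Autonomous unpublished manuscript*

**Abstract.** A camera that travels straight to its goal gets no parallax on the points it is heading for. This paper determines, up to constants, how much longer the path must be if the depth of every approached feature is to be known. We assume static point features, exactly known camera motion, and arbitrary bearing errors of size at most $\varepsilon$. The field of view is a cone of half-angle $\alpha$ whose axis is fixed along the required displacement. The relative range error must be at most $\delta$ whenever the range of a feature has halved in view, and $\eta=\varepsilon/\delta$ is small, with $3\eta\le\alpha$.

For $N\ge1/\eta$ feature tracks and $\alpha$ bounded away from $\pi/2$ from below, the least worst-case relative excess length over all causal controllers and estimators is of order $\min\{\eta^2\log N,\alpha^2\}$. As $N\to\infty$, the optimal length ratio tends to a value between $\sec\alpha$ and $\sec(\alpha+O(\eta))$. For arbitrarily many tracks, with accuracy required down to $1/R$ of the travel distance, one explicit function bounds the cost from both sides. The cost stays bounded in $R$ for fields of view below $180^\circ-O(\eta)$ and grows as a power of $R$ above $180^\circ$. The upper bounds use a Koch-type path and an estimator with constant memory per feature.

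## I. INTRODUCTION

A monocular robot has to use the same motion for two purposes: reaching its goal and measuring the scene. The two conflict, because the depth of a point on the line of travel is unobservable. Below, we group earlier work into filtering, geometric, and active methods.

Filtering methods estimate depth recursively from the image and the camera velocity. They converge under persistency of excitation, locally [2] or globally [3], and concurrent learning weakens this to excitation over a finite interval [4]. Geometric methods triangulate from selected views. For a plane viewed from a parallel plane with bounded bearing errors, two well-placed views are nearly as good as all views [8]. Baselines can be adapted to the depth [9], and tours that localize a given set of candidate targets can be approximated within a constant factor [10].

Active methods choose the motion online. Spica *et al.* maximize the convergence rate of a depth filter [5] and couple this objective with visual servoing [6]. Ogri *et al.* add an observability term to the cost of reaching a goal [7], and Lewis uses an insect-like zigzag to remove the blind spot ahead of a robot [11]. Rodrigues *et al.* [1] constrain the motion so that the filter converges for one point, and slow the task down until the constraints can be met. They leave multiple points for future work. To our knowledge, none of these works gives a lower bound on how much a task must be slowed as the number of points grows.

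In this paper we find that slowdown for the basic task of moving forward by a given distance. The setting is exact odometry, bounded bearing errors, and a small ratio $\eta$ between bearing error and required relative accuracy. There are three results.

1. Theorem 1 characterizes, up to constants, the motions along which every approached point can be ranged. If this is required at all distances, the focus of expansion must be outside the interior of the image at almost every instant. Excitation on average is not enough.
2. Theorem 2 bounds the optimal path length from both sides for arbitrarily many features and a finite working range. It shows a transition at a field of view of $180^\circ$.
3. Theorem 3 treats perspective cameras and $N\ge1/\eta$ tracks. The excess length is of order $\eta^2\log N$ until it saturates near $\sec\alpha-1$. The lower bound holds even if all features are measured from the start, in all directions, with unlimited memory.

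The reason behind these results is that points at distance $d$ need a bend of size about $\eta d$ in the path, and each octave of distances adds about $\eta^2$ to its relative length. The link between bending at many scales and length is due to Jones [12]. Bishop and Jones [13] showed that connected planar sets that bend at all scales have dimension above one. We adapt this idea to a constraint that applies only to some headings, and we use one theorem of Bishop [14] as a black box.

Section II sets up the model. Section III characterizes the admissible motions, and Sec. IV optimizes over them. Section V gives examples, and Sec. VI lists what remains open.

## II. PRELIMINARIES

### A. Notation

Vectors are bold, $\angle(\cdot,\cdot)\in[0,\pi]$ is the angle between two vectors, and $a_+=\max\{a,0\}$. The letter $C$ denotes a positive constant that may change from line to line.

We use the following fact several times.

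**(T)** *Three points within distance $w$ of a line span a triangle whose smallest altitude is at most $2w$.*

Indeed, the point whose projection on the line lies between the other two is within $2w$ of the opposite side.

### B. Background

The camera centre follows a Lipschitz path $\mathbf c(t)\in\mathbb R^3$, and its optical axis is a continuous unit vector $\mathbf e(t)$. As in [1], the camera velocities are known, so we work in a fixed frame. A static point $\mathbf p$ has range $\rho=\|\mathbf p-\mathbf c\|$ and bearing $\mathbf b=(\mathbf p-\mathbf c)/\rho$. It is *visible* when $\angle(\mathbf b,\mathbf e)\le\alpha$. Its depth is $\rho\,\mathbf e^T\mathbf b$, so for a fixed $\alpha<\pi/2$ the relative errors in depth and in range differ by $O(\varepsilon)$.

For a camera-frame velocity $\mathbf v=(v_x,v_y,v_z)$, the excitation of the image point $(s_x,s_y)$ is measured in [1], [5] by

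$$\sigma^2=(s_xv_z-v_x)^2+(s_yv_z-v_y)^2 .$$

For $v_z>0$ it vanishes at the focus of expansion. The conditions in [1] include $\sigma^2>0$ and $v_z\le0$, so they exclude forward motion.

**Assumption 1.** A scene is a finite family of *tracks*. A track consists of a static point, a time interval that contains its left endpoint and on which $\rho>0$, and a continuous unit measurement $\mathbf y(t)$ with $\angle(\mathbf y,\mathbf b)\le\varepsilon$. Tracks are otherwise arbitrary and may extend outside the field of view. Controllers and estimators are deterministic and causal.

A feature that is lost and detected again counts as a new track.

**Definition 1.** An *approach* is a subinterval $[a,t]$ of a track on which the point is visible and for which $\rho(a)\ge2\rho(t)$. An estimator is *accurate down to range $r\ge0$* if

$$|\hat\rho(t)-\rho(t)|\le\delta\rho(t)$$

at the end of every approach with $\rho(t)\ge r$.

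This is a convergence requirement that is uniform in the initial time, the scale, and the noise. Throughout the paper,

$$0<\delta\le\tfrac1{10},\qquad 0<\eta:=\varepsilon/\delta\le\eta_0,\qquad 3\eta\le\alpha\le\pi,$$

where $\eta_0$ is a small constant. Both $\eta_0$ and $C$ are absolute unless stated otherwise. We have not tried to optimize them.

## III. CONVERGENCE OF THE ESTIMATOR

Consider an arc $\mathbf c|_{[a,t]}$ with chord $\mathbf x=\mathbf c(t)-\mathbf c(a)\ne\mathbf 0$. Its *size* is $\|\mathbf x\|$. It is *$\gamma$-flat* if it stays within $\gamma\|\mathbf x\|$ of the segment joining its endpoints. It is *$(\gamma,\varphi)$-blind* if it is $\gamma$-flat and $\angle(\mathbf x,\mathbf e)\le\varphi$ throughout $[a,t]$.

All our upper bounds use the following *keyframe estimator*, a version of the parallax rule common in visual odometry, e.g., [15]. The first keyframe $t_0$ is the start of the track. Keyframe $t_{j+1}$ is the first time after $t_j$ at which $\angle(\mathbf y(t),\mathbf y(t_j))=7\eta$. The estimate $\hat{\mathbf p}$ is the point on the measured line of sight of the latest keyframe that is closest to the line of the keyframe before it. We set $\hat\rho=\|\hat{\mathbf p}-\mathbf c\|$. Before $t_1$ the output is arbitrary.

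**Theorem 1.** *Fix a camera motion and $r\ge0$, and let $\bar\gamma=100\eta$.*

*(a) If the motion has an $(\eta/200,\alpha-\eta)$-blind arc of size at least $3r$, then no estimator is accurate down to range $r$ in all scenes.*

*(b) If it has no $(\bar\gamma,\alpha+\bar\gamma)$-blind arc of size at least $r$, then the keyframe estimator is accurate down to range $r$ in all scenes.*

The proof uses two lemmas, which we state in the generality needed later.

**Lemma 1.** *Let $\mathbf c|_{[a,t]}$ be $(\eta/200,\alpha-\eta)$-blind with chord $\ell\mathbf u$, where $\|\mathbf u\|=1$ and $\ell\ge3r$. Let $\mathbf p$ be within $\eta\ell/200$ of $\mathbf c(t)+\lambda\ell\mathbf u$ for some $\lambda\in[\frac12,\frac35]$. Then $\mathbf p$ is visible on $[a,t]$.*

*Suppose further that $\mathbf p$ is measured without error on a track containing $[a,t]$, and that every camera position $\mathbf q$ on that track before time $a$ satisfies*

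$$\|\mathbf p-\mathbf q\|\ge\frac\ell3,\qquad \operatorname{dist}(\mathbf q,\mathbf p+\mathbb R\mathbf u)\le\frac{\eta\|\mathbf p-\mathbf q\|^2}{8\ell}.\tag{1}$$

*Then any estimator fails at time $t$, either in this scene or in one obtained by moving $\mathbf p$. This also holds if the motion is generated by feedback.*

*Proof.* Let $\gamma=\eta/200$ and $\mathbf p'=\mathbf p+2\delta\ell\mathbf u$. A point $\mathbf q$ of the arc satisfies $\mathbf u^T(\mathbf p-\mathbf q)\ge(\frac12-2\gamma)\ell\ge\ell/3$ and $\operatorname{dist}(\mathbf q,\mathbf p+\mathbb R\mathbf u)\le2\gamma\ell$. Hence (1) also holds on the arc. The bearings of $\mathbf p$ and $\mathbf p'$ are within $6\gamma\le\eta$ of $\mathbf u$ there, so both points are visible.

At time $t$ their ranges $\rho,\rho'$ lie in $[\ell/3,\,0.81\ell]$. At time $a$ each range is larger by at least $(1-2\gamma)\ell$. Thus $[a,t]$ is an approach for both points, and it ends at range at least $r$.

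Let $\mathbf q$ satisfy (1). Since $\|\mathbf p'-\mathbf p\|\le0.6\|\mathbf p-\mathbf q\|$, the angle between $\mathbf p-\mathbf q$ and $\mathbf p'-\mathbf q$ is acute, and $\|\mathbf p'-\mathbf q\|\ge0.4\|\mathbf p-\mathbf q\|$. The sine of this angle is

$$\frac{2\delta\ell\,\operatorname{dist}(\mathbf q,\mathbf p+\mathbb R\mathbf u)}{\|\mathbf p-\mathbf q\|\,\|\mathbf p'-\mathbf q\|}\le\frac{5\varepsilon}8 ,$$

so the angle is at most $\frac\pi2\cdot\frac58\varepsilon<\varepsilon$. The exact bearings of $\mathbf p$ up to time $t$ are therefore admissible measurements of $\mathbf p'$.

By causality, the two scenes give the same motion and the same $\hat\rho(t)$. But $\rho'-\rho\ge2\delta\ell\cos6\gamma>\delta(\rho+\rho')$, so no estimate is accurate for both. ∎

**Lemma 2.** *The keyframe estimator has the following properties.*

*(i) If the range is at most $\bar\rho$ at the two latest keyframes, then $\|\hat{\mathbf p}-\mathbf p\|\le\delta\bar\rho/2$.*

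*(ii) Let $J$ be a subinterval of a track with at most one keyframe. Suppose $J$ contains times $a<t$ with $\rho(a)=2d$ and $\rho(t)=d$. Then $[a,t]$ contains a $\bar\gamma$-flat arc, of size between $d$ and $2d$, along which $\rho\le2d$. Its chord makes an angle at most $\bar\gamma$ with $\mathbf b(t')$ for every $t'\in J$.*

*Proof.* (i) The point $\mathbf p$ is within $\varepsilon\bar\rho$ of both lines of sight. Its projection $\mathbf q$ on the latest line is thus within $2\varepsilon\bar\rho$ of the other line. That distance is at least $\|\mathbf q-\hat{\mathbf p}\|\sin7\eta$. Since $\sin7\eta\ge6\eta$, we get $\|\hat{\mathbf p}-\mathbf p\|\le3\varepsilon\bar\rho/(6\eta)=\delta\bar\rho/2$.

(ii) Any two measurements on $J$ differ by at most $21\eta$, so any two bearings differ by at most $\psi=22\eta$. Shrink $[a,t]$ so that $d\le\rho\le2d$ on it, keeping the end values, and put $\mathbf u=\mathbf b(t)$.

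The arc is within $2d\psi$ of the segment from $\mathbf p-2d\mathbf u$ to $\mathbf p-d\mathbf u=\mathbf c(t)$. Also, $\mathbf c(a)$ is within $2d\psi$ of $\mathbf p-2d\mathbf u$. So the arc is within $4d\psi$ of the segment joining its own endpoints. Its chord satisfies $\|\mathbf x\|\ge d$ and $\|\mathbf x-d\mathbf u\|\le2d\psi$, whence $\angle(\mathbf x,\mathbf u)\le3\psi$. The claims follow from $4\psi\le\bar\gamma$. ∎

*Proof of Theorem 1.* For (a), apply Lemma 1 to a track that starts with the blind arc.

For (b), let an approach end at time $t$ with $\rho(t)=d$, and let $a$ be the last earlier time with $\rho=2d$. If $[a,t]$ contains two keyframes, the estimate is accurate by Lemma 2(i). Otherwise Lemma 2(ii) applies. This proves the following statement, which implies (b).

**(B)** *If the keyframe estimator fails at the end of an approach with final range $d$, then the approach contains a $(\bar\gamma,\alpha+\bar\gamma)$-blind arc, of size between $d$ and $2d$, along which $\rho\le2d$.* ∎

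**Corollary 1.** *If a motion admits an estimator that is accurate down to range $0$ in all scenes, then $v_z\le\|\mathbf v\|\cos\alpha$ at almost every time.*

*Proof.* Suppose $\dot{\mathbf c}(t)$ exists, is nonzero, and makes an angle less than $\alpha$ with $\mathbf e(t)$. An accurate estimator stays accurate when $\varepsilon$ is reduced, so we may assume that the angle is less than $\alpha-\eta$. Short arcs starting at $t$ then contradict Theorem 1(a). ∎

For a perspective camera moving forward, Corollary 1 says that $\sigma^2>0$ at every interior image point. The pointwise excitation condition of [1] is thus necessary in this sense, however small the noise. It is not sufficient, since a fine zigzag can satisfy it and still be blind at large sizes.

## IV. CONSTRAINED ACTIVE DEPTH ESTIMATION

From now on the optical axis $\mathbf e$ is fixed, and the task is to move from $\mathbf 0$ to $L\mathbf e$. Some constraint on the attitude is needed, since the camera could otherwise escape the requirement by looking away. We call $\mathbf e^T\mathbf q$ the *height* of a point $\mathbf q$.

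A *scheme* is a controller that completes the task, together with an estimator. Define

$$\Lambda(N,R)=\inf_{\text{schemes}}\ \sup_{\text{scenes}}\ \frac{\text{path length}}{L}.$$

Here the scenes have at most $N$ tracks, and the scheme must be accurate down to range $r=L/R$ in all of them. The value $N=\infty$ allows any finite number of tracks, and $R=\infty$ means $r=0$. Under a speed limit, $1/\Lambda$ is the best average fraction of the speed that can be spent on the task. It plays the role of the scale factor $\lambda_\pi$ in [1].

### A. Case: any number of features, finite working range

For $\varphi\in(0,\pi]$ and $\tau\ge0$, let

$$\mu=\frac{-\cos\varphi}{1-\cos\varphi},\qquad B(\tau)=\int_0^\tau e^{\mu s}\,ds,\qquad \Psi(\tau,\varphi)=1+B(\tau).$$

The function $\Psi$ is nondecreasing in both arguments, and $1+\mu B(\tau)=e^{\mu\tau}$. As $\tau$ grows, $\Psi$ tends to $\sec\varphi$ if $\varphi<\pi/2$, equals $1+\tau$ if $\varphi=\pi/2$, and grows exponentially if $\varphi>\pi/2$.

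**Theorem 2.** *For $16\le R<\infty$,*

$$\Psi\big(C^{-1}\eta^2\log R,\ \alpha-2\eta\big)\ \le\ \Lambda(\infty,R)\ \le\ \Psi\big(C\eta^2\log R,\ \min\{\alpha+C\eta,\pi\}\big).$$

*The lower bound uses only tracks that stay in the field of view. The upper bound is attained by a planar open-loop path with the keyframe estimator.*

We first bound the length of a path that has no blind arcs.

**Lemma 3.** *Let $0<\gamma\le\min\{1,\varphi/3\}$ and $0<r_0\le L$. A path from $\mathbf 0$ to $L\mathbf e$ with no $(\gamma,\varphi)$-blind arc of size at least $r_0$ has length at least $L\,\Psi\big(\frac12\gamma^2\log(L/r_0),\varphi\big)$.*

*Proof.* Put $h=\gamma^2/2$. Since $|\mu|\le5/\varphi^2$, we have $h|\mu|\le\frac12$. Define

$$\tau(\mathbf x)=h\Big(\log\frac{\|\mathbf x\|}{r_0}\Big)_+,\qquad G(\mathbf x)=\frac{\mathbf e^T\mathbf x-\|\mathbf x\|\cos\varphi}{1-\cos\varphi},$$

$$F(\mathbf x)=\|\mathbf x\|+B(\tau(\mathbf x))\,G(\mathbf x)_+ .$$

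Note that $G(\mathbf x)\le\|\mathbf x\|$ and that $F(L\mathbf e)$ is the claimed bound.

Start with the whole path as one arc. If an arc has a chord with $F(\mathbf x)>\|\mathbf x\|$, then $\|\mathbf x\|>r_0$ and $\angle(\mathbf x,\mathbf e)<\varphi$, so the arc is not $\gamma$-flat. Cut it at a point farther than $\gamma\|\mathbf x\|$ from the segment joining its endpoints. The new chords $\mathbf x_1,\mathbf x_2$ satisfy

$$g:=\|\mathbf x_1\|+\|\mathbf x_2\|-\|\mathbf x\|\ge\gamma^2\|\mathbf x\|.$$

Indeed, $\|\mathbf x_1\|+\|\mathbf x_2\|$ is at least $\sqrt{1+4\gamma^2}\,\|\mathbf x\|$ if the cut point projects onto the segment, and at least $(1+\gamma)\|\mathbf x\|$ otherwise.

We claim that $F(\mathbf x_1)+F(\mathbf x_2)\ge F(\mathbf x)$. Let $\tau=\tau(\mathbf x)$. From $G(\mathbf x_1)+G(\mathbf x_2)=G(\mathbf x)+\mu g$ we obtain

$$\sum_{i=1,2}\big(\|\mathbf x_i\|+B(\tau)G(\mathbf x_i)_+\big)\ge F(\mathbf x)+e^{\mu\tau}g.\tag{2}$$

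Replacing $B(\tau)$ by $B(\tau(\mathbf x_i))$ can lower the $i$-th term only if $\lambda=\|\mathbf x_i\|/\|\mathbf x\|<1$. In that case $\tau-\tau(\mathbf x_i)\le h\log(1/\lambda)$, and the loss is at most

$$e^{\mu\tau}\lambda^{-h|\mu|}\,h\log(1/\lambda)\cdot\lambda\|\mathbf x\|\le e^{\mu\tau}h\|\mathbf x\|\sqrt\lambda\,\log(1/\lambda)\le e^{\mu\tau}h\|\mathbf x\|.$$

The two losses add up to at most $e^{\mu\tau}g$, so (2) proves the claim.

Each cut lengthens the inscribed polygon by at least $\gamma^2r_0$, so the cutting ends. At that point $F(\mathbf x)=\|\mathbf x\|$ for every chord, and the polygon has length at least $F(L\mathbf e)$. ∎

The matching path is a Koch curve whose refinement stops when the heading leaves the field of view. Fix $\theta$ with $100\bar\gamma\le\theta\le0.4$, and set

$$n=\max\{4,\lceil\alpha/\theta\rceil+1\},\qquad \varphi=n\theta\in[\alpha+\theta,\ \alpha+4\theta].$$

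Work in a plane containing $\mathbf e$, and measure signed headings from $\mathbf e$.

- The segment from $\mathbf 0$ to $L\mathbf e$ has level $0$ and heading $0$.
- A segment is *frozen* if its heading is $\pm\varphi$, and *live* otherwise. If $\varphi>\pi$, all segments are declared live.
- A live segment of level $k<K$ and heading $j\theta$ is replaced by two equal legs with the same overall endpoints. They have level $k+1$ and headings $(j+1)\theta$ and $(j-1)\theta$.

The segments form a binary tree, and its leaves make up the path. A segment of level $k$ has length $d_k=L(2\cos\theta)^{-k}$, and $\frac12\le d_{k+1}/d_k\le0.55$.

**Lemma 4.** *Replace each live segment of level $K$ by any curve with the same endpoints and length less than $r/20$. The resulting path has no $(\bar\gamma,\alpha+\bar\gamma)$-blind arc of size at least $r$.*

*Proof.* Suppose there is such an arc, with chord $\mathbf x$. Split it into the maximal complete subtrees it contains and at most two partial leaves. There are at most two such subtrees per level, because the parent of each contains an endpoint of the arc in its interior. By flatness, each piece has a chord of length at most $1.1\|\mathbf x\|$.

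The partial leaves and the subtrees of the seven coarsest levels that occur number at most $16$. The remaining chords have total length at most $2.2\cdot0.55^7\|\mathbf x\|/0.45<0.2\|\mathbf x\|$. Hence some piece has a chord $\mathbf x'$ whose component along $\mathbf x$ is at least $\|\mathbf x\|/20$. We rule out the three possibilities.

- The piece cannot lie in a live leaf, since those are shorter than $r/20$.
- If it is a segment that was refined, its endpoints and apex lie on the arc. They span a triangle with smallest altitude $\frac12\|\mathbf x'\|\tan\theta\ge2.5\bar\gamma\|\mathbf x\|$, which contradicts (T).
- If it lies in a frozen leaf, flatness gives $\angle(\mathbf x',\mathbf x)\le40\bar\gamma$. Then $\varphi\le\alpha+41\bar\gamma<\alpha+\theta$, a contradiction. ∎

**Lemma 5.** *The unmodified path has length at most $L\,\Psi(8\theta^2K,\min\{\varphi,\pi\})$.*

*Proof.* If $\varphi>\pi$, the length is $L\sec^K\theta\le Le^{\theta^2K}\le L\Psi(2\theta^2K,\pi)$. So assume $\varphi\le\pi$. After $k$ rounds of refinement, let $L\Lambda_k$ be the total length and $LA_k$ the live length. Then $\Lambda_{k+1}=\Lambda_k+(\sec\theta-1)A_k$.

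Let $m_k(j)$ count the live segments of level $k$ with heading $j\theta$. It is even in $j$ and vanishes for $|j|\ge n$. For $|j|<n$ it obeys $m_{k+1}(j)=m_k(j-1)+m_k(j+1)$. For $0\le j<n-2$ this gives

$$m_{k+1}(j)-m_{k+1}(j+2)=m_k(j-1)-m_k(j+3).$$

By induction, $m_k(j)\ge m_k(j+2)$ for all $j\ge0$. At most $n$ integers of each parity satisfy $|j|<n$, and at least $\lfloor n/2\rfloor$ of them satisfy $|j|\le n/2$. So at least a third of the live length has a heading in $[-\varphi/2,\varphi/2]$.

The heights gained by all segments add up to $L$. Using $\cos(\varphi/2)-\cos\varphi\ge\frac12(1-\cos\varphi)$, we get

$$1-\Lambda_k\cos\varphi=\frac{d_k}L\sum_jm_k(j)(\cos j\theta-\cos\varphi)\ge\frac{A_k}6(1-\cos\varphi).$$

With $h=6(\sec\theta-1)\le4\theta^2$, it follows that

$$\Lambda_{k+1}\le\Lambda_k+h\big(1+\mu(\Lambda_k-1)\big).\tag{3}$$

If $\mu<0$, then $1/|\mu|=\sec n\theta-1\ge n^2(\sec\theta-1)$. Thus $h\mu\ge-3/8$ in all cases. Consequently the right side of (3) increases with $\Lambda_k$, and $B(2h)\ge h$. Since

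$$B(\tau+2h)-B(\tau)=e^{\mu\tau}B(2h)\ge h\big(1+\mu B(\tau)\big),$$

induction gives $\Lambda_k\le1+B(2hk)$. ∎

*Proof of Theorem 2.* For the upper bound, take $\theta=100\bar\gamma$ and the least $K$ with $d_K<r/20$. Then $K\le C\log R$. Lemma 4 and Theorem 1(b) give accuracy, and Lemma 5 gives the length.

For the lower bound, consider an accurate scheme whose paths have length at most $D<\infty$. Take a cubic lattice of mesh $\eta r/1000$ in the ball of radius $2D$ about the origin. Whenever the travelled length first reaches a multiple of $\eta r/1000$, start an error-free track for every visible lattice point. End it when the point ceases to be visible. This scene is finite.

Suppose the resulting path has an $(\eta/400,\alpha-2\eta)$-blind arc of size at least $4r$. Remove an initial piece of length at most $\eta r/1000$, so that the arc begins when a batch of tracks does. The rest is $(\eta/200,\alpha-\eta)$-blind and has size at least $3r$. One of the new tracks satisfies Lemma 1 with $\lambda=\frac12$, which contradicts accuracy.

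Lemma 3 therefore applies with $\gamma=\eta/400$, $\varphi=\alpha-2\eta$, and $r_0=4r$. It remains to note that $\log(R/4)\ge\frac12\log R$. ∎

### B. Case: $N$ features, no minimum range

We now turn to perspective cameras and let the number of features be the only limit on the scene. In this subsection, $C$ and $\eta_0$ depend on a fixed angle $\alpha_0<\pi/2$.

**Theorem 3.** *For $3\eta\le\alpha\le\alpha_0$ and $N\ge1/\eta$,*

$$C^{-1}\min\{\eta^2\log N,\alpha^2\}\ \le\ \Lambda(N,\infty)-1\ \le\ C\min\{\eta^2\log N,\alpha^2\}.$$

*Moreover,*

$$\sec\alpha\ \le\ \lim_{N\to\infty}\Lambda(N,\infty)\ \le\ \sec(\alpha+C\eta).$$

*The lower bounds hold even if all tracks are known to start at time $0$ and to last, in view or not, for the whole motion (or until the camera passes exactly through the point).*

*Proof of the upper bounds.* The controller follows the Koch path and tacks when a feature may be close.

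**Step 1: the controller.** Let $\omega=\sec\big((\alpha_0+\pi/2)/2\big)$ and $\theta=400\omega^2\bar\gamma$. For small $\eta_0$, the angle $\varphi=n\theta$ satisfies $\varphi<\pi/2$ and $\sec\varphi\le\omega$. In this part of the proof, $r=\eta^2L/N$ is a design parameter. Let $K$ be least with $\omega d_K<r/20$. Since $N\ge1/\eta$, we have $K\le C\log N$.

A track raises an *alarm* when it starts. It also raises one at any keyframe that comes at most $4r$ higher than the preceding keyframe and yields $\hat\rho\le7\omega r$. After an alarm, the camera is *on alert* until it has gained height $4r$. At the first moment it is on alert on a live leaf, it replaces the rest of that leaf by two legs with headings $\varphi$ and $-\varphi$.

All headings lie in $[-\varphi,\varphi]$. So the height increases, and the distance travelled is at most $\sec\varphi\le\omega$ times the height gained. In particular, Lemma 4 applies to the resulting path. While on alert, the camera always has heading $\pm\varphi$.

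**Step 2: close features cause an alert.** Suppose a tracked point is visible with $\rho(t)\le2r$. We claim that the camera is on alert at time $t$. Let $J$ be the set of times up to $t$ at which its height is within $4r$ of its height at $t$. If the track started in $J$, the claim holds.

Otherwise the range at the start of $J$ is at least $4r$, because a visible point is higher than the camera. If $J$ contained at most one keyframe, Lemma 2(ii) with $d=2r$ would give a $\bar\gamma$-flat arc of size at least $2r$ with chord within $\bar\gamma$ of $\mathbf b(t)$. Lemma 4 forbids this. So $J$ contains two keyframes. On $J$ we have $\rho\le6\omega r$, and by Lemma 2(i) the latest keyframe raised an alarm.

**Step 3: accuracy.** Suppose the estimator fails at a final range $d$. By (B) and Lemma 4, $d<r$. By Step 2, the camera is on alert along the whole blind arc given by (B).

This arc gains height at most $2r$, and each leaf gains at least $d_K/\omega\ge r/(40\omega^2)$. So the arc meets at most $80\omega^2+2$ leaves and consists of at most $M=164\omega^2$ legs with headings $\pm\varphi$. One leg has a component at least $\|\mathbf x\|/M$ along the chord $\mathbf x$. By flatness, its angle with $\mathbf x$ is at most $2M\bar\gamma$. Then $\varphi\le\alpha+(2M+1)\bar\gamma<\alpha+\theta$, a contradiction.

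**Step 4: length.** At an alarm that is not the start of a track, Lemma 2(i) gives $\rho\le7\omega r+(\rho+4\omega r)/20$, so $\rho\le8\omega r$. The alarms of one track thus occur at its start or within $8\omega r$ of the height of its point. The modified leaves therefore gain a total height at most $CNr$, and they add at most $CNr=C\eta^2L$ to the length.

Since $\mu<0$, Lemma 5 bounds the unmodified length by $L(1+8\theta^2K)$. Hence $\Lambda(N,\infty)\le1+C\eta^2\log N$. By Step 1 we also have $\Lambda(N,\infty)\le\sec(\alpha+4\theta)\le1+C\alpha^2$. ∎

The lower bounds do not follow from Lemma 3, because the camera can now use parallax from any earlier part of its path. We need to control the flatness of the whole path as a set.

**Bishop's theorem** [14, Theorem 1.2; restated in 16, Theorem 1.5]. *Let $\Gamma\subset\mathbb R^3$ be a Jordan arc. For a dyadic cube $Q$, let $3Q$ be the concentric cube with three times the side. Let $\beta_\Gamma(3Q)\operatorname{diam}(3Q)$ be the radius of the thinnest cylinder containing $\Gamma\cap3Q$. Then*

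$$\sum_Q\beta_\Gamma(3Q)^2\operatorname{diam}Q\le C\big(\text{length of }\Gamma-\text{distance between its endpoints}\big).$$

*Proof of the lower bounds.* Take $L=1$.

**Step 1: the scene.** For an integer $K\ge2$, set

$$\kappa=\frac{\cos\alpha_0}{2400},\qquad \varphi=\min\{\alpha-\eta,\ \eta\sqrt K\}.$$

Take a rectangular lattice with mesh $\kappa4^{-K}$ along $\mathbf e$ and mesh $\kappa\eta4^{-K}$ across it. Keep the points with height in $[0,2]$ and distance at most $\tan\varphi$ from the axis $\mathbb R\mathbf e$. There are at most $CK64^K$ of them. We can therefore choose $K\ge C^{-1}\log N$ and have at most $N$ points. All are measured without error from time $0$.

Let $\Gamma$ be the path of an accurate scheme in this scene, and let $1+X$ be its length. We will show that

$$X\ge(1-2^{-K})\Big(\frac1{\sec\varphi-1}+\frac C{\eta^2K}\Big)^{-1}.\tag{4}$$

We may assume $1+X<\sec\varphi$. Then $\Gamma$ lies in an ellipsoid with foci $\mathbf 0$ and $\mathbf e$, and stays within $\frac12\tan\varphi$ of the axis.

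**Step 2: a scale at which most of the path is straight.** Let $\mathbf c_z$ be the position at which the camera first reaches height $z\in[0,1]$. Let $\ell\beta(z,\ell)$ be the radius of the thinnest cylinder containing all points of $\Gamma$ within distance $\ell$ of $\mathbf c_z$. We claim that

$$\sum_{k\in\mathbb Z}\int_0^1\beta(z,2^{-k})^2\,dz\le CX.\tag{5}$$

Inscribe polygons in $\Gamma$ and move their interior vertices slightly into general position. In $\mathbb R^3$ this gives Jordan arcs $\Gamma_i$ with the same endpoints that converge uniformly to $\Gamma$ and have length at most $1+X+o(1)$. If $Q$ is a dyadic cube of side $2\ell$ containing $\mathbf c_z$, then $3Q$ contains the ball of radius $2\ell$ about $\mathbf c_z$. Hence $\beta(z,\ell)\le C\liminf_i\beta_{\Gamma_i}(3Q)$. The set of $z$ with $\mathbf c_z\in Q$ has measure at most $2\ell$. Bishop's theorem and Fatou's lemma now give (5).

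Call $z$ *straight at scale $\ell$* if

$$\beta(z,2^j\ell)\le\kappa\eta\,2^{j/2}\quad\text{for all integers }j\ge0 .$$

If $z$ is not straight, then $\sum_{j\ge0}2^{-j}\beta(z,2^j\ell)^2>\kappa^2\eta^2$. By (5), there is a scale $\ell=2^{-k}$ with $K\le k\le2K$ at which the heights that are not straight have measure at most $CX/(\eta^2K)$. Fix this $\ell$.

**Step 3: geometry at a straight height.** Let $z\ge\ell$ be straight, and let $t$ be the first time the camera reaches it. Let $a$ be the last earlier time with $\|\mathbf c(a)-\mathbf c_z\|=\ell$. Put $\mathbf u=(\mathbf c_z-\mathbf c(a))/\ell$ and $D(\mathbf q)=\max\{\ell,\|\mathbf q-\mathbf c_z\|\}$.

By (T), any $\mathbf q,\mathbf q'\in\Gamma$ within $2^j\ell$ of $\mathbf c_z$ satisfy

$$\|(\mathbf q-\mathbf c_z)\times(\mathbf q'-\mathbf c_z)\|\le4\beta(z,2^j\ell)\,(2^j\ell)^2 .\tag{6}$$

Taking $j=0$ and $\mathbf q'=\mathbf c(a)$ shows that the points of $\Gamma$ within $\ell$ of $\mathbf c_z$ are within $4\kappa\eta\ell$ of the line $\mathbf c_z+\mathbb R\mathbf u$.

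Now let $\mathbf q\in\Gamma$ satisfy $2^{j-1}\ell<\|\mathbf q-\mathbf c_z\|\le2^j\ell$ with $j\ge1$. Since $\Gamma$ is connected, it has points $\mathbf q_0=\mathbf c(a),\mathbf q_1,\dots,\mathbf q_{j-1}$ with $\|\mathbf q_i-\mathbf c_z\|=2^i\ell$. Put $\mathbf q_j=\mathbf q$. By (6), the sine of the angle between the lines from $\mathbf c_z$ to $\mathbf q_{i-1}$ and to $\mathbf q_i$ is at most $16\kappa\eta2^{i/2}$. These sines are subadditive, and $\sum_{i=1}^j2^{i/2}\le2^j$. In both cases, therefore,

$$\operatorname{dist}(\mathbf q,\mathbf c_z+\mathbb R\mathbf u)\le32\kappa\eta\,D(\mathbf q)^2/\ell\qquad(\mathbf q\in\Gamma).\tag{7}$$

**Step 4: at a straight height, $\angle(\mathbf u,\mathbf e)>\varphi$.** Suppose not. A position $\mathbf q$ visited by time $t$ has height at most $z$. If it is also within $\ell$ of $\mathbf c_z$, then $\mathbf u^T(\mathbf q-\mathbf c_z)\le4\kappa\eta\ell\sec\alpha_0$. The arc $\mathbf c|_{[a,t]}$ consists of such positions. It is therefore $(8\kappa\eta\sec\alpha_0)$-flat, and hence $(\eta/200,\alpha-\eta)$-blind.

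As $\lambda$ runs over $[\frac12,\frac35]$, the point $\mathbf c_z+\lambda\ell\mathbf u$ crosses a layer of the lattice. So, for one such $\lambda$, there is a lattice point $\mathbf p$ within $\kappa\eta\ell$ of it. Its distance from the axis is at most $\frac12\tan\varphi+\frac35\ell\sin\varphi+\kappa\eta\ell\le\tan\varphi$, so it belongs to the scene.

Every position $\mathbf q$ visited by time $t$ satisfies $\|\mathbf p-\mathbf q\|\ge D(\mathbf q)/3$. For $\|\mathbf q-\mathbf c_z\|\le\ell$ this follows from the bound on $\mathbf u^T(\mathbf q-\mathbf c_z)$. For the other positions it follows from $\|\mathbf p-\mathbf c_z\|\le0.61\ell$. By (7),

$$\operatorname{dist}(\mathbf q,\mathbf p+\mathbb R\mathbf u)\le\frac{33\kappa\eta D(\mathbf q)^2}{\ell}\le\frac{297\kappa\eta\|\mathbf p-\mathbf q\|^2}{\ell}\le\frac{\eta\|\mathbf p-\mathbf q\|^2}{8\ell}.$$

Thus (1) holds, and Lemma 1 contradicts accuracy.

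**Step 5: summation.** Let $g(z)$ be the length travelled on first reaching height $z$, minus $z$. It is nondecreasing, with $0\le g\le X$. Put $w=\ell\cos\varphi$.

At a straight height $z\ge\ell$, Step 4 shows that $\mathbf c(a)$ is higher than $z-w$. The camera therefore travels at least $\ell$ between first reaching $z-w$ and first reaching $z$. This means

$$g(z)-g(z-w)\ge\ell-w=w(\sec\varphi-1).$$

On the other hand, $\int_w^1\big(g(z)-g(z-w)\big)\,dz\le wX$. With Step 2, we obtain

$$X\ge(\sec\varphi-1)\Big(1-2^{-K}-\frac{CX}{\eta^2K}\Big),$$

which rearranges to (4).

Since $\sec\varphi-1\ge\varphi^2/2$, inequality (4) gives the first lower bound of the theorem. The function $\Lambda(N,\infty)$ is nondecreasing in $N$, and letting $K\to\infty$ in (4) shows that its limit is at least $\sec(\alpha-\eta)$. Reducing $\varepsilon$ cannot increase $\Lambda$. The same bound thus holds with any smaller $\eta$, and the limit is at least $\sec\alpha$. ∎

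## V. EXAMPLES

The examples below follow from the preceding results. No simulations are reported.

*Perspective cameras.* In the limit of many features, a $90^\circ$ field of view costs at least $41\%$ in extra length, and a $120^\circ$ field of view at least doubles the length. No reduction of the noise short of zero changes these limits. They are approached slowly, however, since $\log N$ must be at least of order $\alpha^2/\eta^2$. For smaller scenes, the Koch path is cheaper in order of magnitude than keeping the focus of expansion out of the image.

*Wide-angle cameras.* For $\alpha=\pi/2$ and $\log R\le\eta^{-3}$, Theorem 2 shows that $\Lambda(\infty,R)-1$ is of order $\eta^2\log R$. For $\alpha>\pi/2+2\eta$, the inequalities $e^{\mu\tau}\le\Psi\le e^\tau$ give

$$R^{\mu\eta^2/C}\le\Lambda(\infty,R)\le R^{C\eta^2},$$

where $\mu>0$ is evaluated at $\alpha-2\eta$. For $\alpha\ge\pi/2$, Corollary 1 shows that no fixed path of finite length completes the task with accuracy at all ranges.

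*Single-frequency excitation.* A common way to obtain persistency of excitation is to add one sinusoid to the motion. Consider a helix of radius $a$ whose tangent makes a constant angle $\psi\le\alpha-\eta$ with its axis $\mathbf e$, where $\alpha<\pi/2$ and $R\ge3$. The whole path is within $2a$ of its chord, so Theorem 1(a) requires $a>\eta L/400$. An arc that gains height $3r$ is within $9r^2\tan^2\psi/(8a)$ of its chord, and this must exceed $3\eta r/200$. Together these give

$$\tan^2\psi>\eta^2R/30000 .$$

Until its heading reaches the edge of the image, a helix thus pays at least order $\eta^2R$, whereas the Koch path pays order $\eta^2\log R$.

*Ground robots.* Suppose the camera is confined to a plane containing $\mathbf e$. Our constructions are planar, so they still apply. In Step 4 of the lower bound, $\mathbf u$ lies in that plane. It is then enough to place the features on one parallel plane at distance $\kappa\eta4^{-K}/2$. The lower bound therefore also arises for a low camera over a textured floor, with no occlusions or collisions.

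## VI. CONCLUSIONS

For a forward-looking camera with exact odometry and small bounded bearing errors, we determined the cost of multi-point active depth estimation up to constants. For perspective cameras with $N\ge1/\eta$ tracks, the excess length grows as $\eta^2\log N$ and saturates near $\sec\alpha-1$. Beyond a hemisphere, and with arbitrarily many tracks, the length grows as a power of the working range. Two keyframes per feature suffice for the upper bounds, and no other estimator improves their order.

Several questions remain open. Our constants are large, so the paths are not tuned designs. The power-law lower bound uses tracks that begin during the motion, and we do not claim it when every feature is measured from the start. We have not determined the dependence on $N$ for $\alpha\ge\pi/2$. Odometry errors, obstacle avoidance, and independent random noise that can be averaged out are outside the model.
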